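\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{FedADMM with Small Penalties: Stability and Near-Optimality\\ under Partial Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning trains a model across clients that are available only part of the time. The convergence theory of FedADMM covers this setting, but it requires a penalty above the smoothness constant $L$ and then promises no more than gradient descent. We determine how small the penalties can be. Suppose the local losses have curvature in $[-\sigma,L]$, and client $i$ has penalty $\eta_i$ and participation probability $p_i$. For large $L/\sigma$, stability is governed by the single number $\Theta=\min_i(p_i\eta_i)\cdot\frac1n\sum_i\eta_i/p_i$, whatever the correlation between clients. The critical value of $\Theta$ lies asymptotically between $\sigma L$ and $2\sigma L$, and the gap closes under small relaxation. In particular, making clients more available can turn convergence into divergence. We then choose the penalties so that, for every vector $p$, FedADMM attains the best round complexity that a zero-respecting method can guarantee from $p$, up to a factor $O(\log n)$. The proofs rest on a Lyapunov function in which the penalty has its sign reversed and is scaled by the participation probability.
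\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a server fits a model to data that stay with its clients. Communication is the scarce resource, and local data sets may be very different from one another. Moreover, only some clients take part in a given round. Their participation rates can differ by orders of magnitude, and their absences can be strongly correlated.

Many algorithms address these difficulties, including Scaffold~\cite{scaffold}, FedPD~\cite{fedpd}, FedDyn~\cite{feddyn} and FedDR~\cite{feddr}. We study the FedADMM algorithm of Wang, Marella and Anderson~\cite{fedadmm} for the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\mathbb R^d}\Big\{F(x)=\avg f_i(x)+g(x)\Big\},
\end{equation}
with $L$-smooth nonconvex $f_i$ and convex $g$. They prove that it is equivalent to FedDR. They deduce that a penalty $\eta>2L$ of order $L$ gives an $\varepsilon$-stationary point in $O(L\Delta/(\hat p\,\varepsilon^2))$ rounds, where $\Delta$ is the initial gap and $\hat p$ is the smallest participation probability.

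With such a penalty, a local solve amounts to little more than a gradient step. The guarantee therefore leaves open whether local optimization saves communication, and how the penalty should respond to uneven participation. To answer these questions we separate the negative curvature $\sigma$ of the losses from their smoothness $L$. The choice $\sigma=L$ is always allowed. An ill-conditioned convex loss with a mild nonconvex term has $\sigma\ll L$.

Our starting point is a race between two rates. Give client $i$ its own penalty $\eta_i$, let $p_i$ be its participation probability, and set
\begin{equation}\label{eq:theta}
\M=\avg\frac{\eta_i}{p_i},\qquad \Theta=\M\cdot\min_i\,p_i\eta_i .
\end{equation}
Heuristically, the global model moves like gradient descent with step $1/\M$, so it leaves a concave region at rate $\sigma/\M$. The multiplier of client $i$ adjusts at a rate as low as $p_i\eta_i/L$. All multipliers keep up when $\Theta>\sigma L$. Our contributions make this precise:
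\begin{enumerate}
\item We prove that FedADMM converges at rate $O(\M\Delta/K)$ after $K$ rounds, under every proper sampling, with penalties that may be far below $L$ (Theorem~\ref{thm:conv}).
\item We show that it can diverge when $\Theta\le\sigma(L-\sigma)$ and, under a lower-order side condition, that it converges once $\Theta$ is slightly above $2\sigma L$ (Theorem~\ref{thm:threshold}).
\item For a common penalty and large $L/\sigma$, this locates the threshold at $\sqrt{\chi\sigma L}$, within a factor $\sqrt2$. Here $\chi\in[1,n]$ is the longest mean waiting time divided by the average one (Corollary~\ref{cor:common}). Rare participation is thus harmless for stability, while uneven participation is not.
\item We give penalties for which FedADMM is minimax optimal among zero-respecting methods, up to $O(\log n)$, over the samplings with any prescribed probabilities (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $p_i\equiv p$ the complexity is of order $\sqrt{\sigma L}\,\Delta/(p\,\varepsilon^2)$, with no logarithmic gap.
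\end{enumerate}

\subsection{Related Work}
\textbf{ADMM and DRS:} Standard analyses of nonconvex ADMM and Douglas--Rachford splitting (DRS) show descent of the augmented Lagrangian and need a penalty of order $L$~\cite{hong,lipong,themelis}. The range in~\cite{themelis} is tight for a class in which the nonsmooth term may be nonconvex. Geometric means of curvature bounds appear as DRS parameters for strongly convex problems~\cite{giselsson}, and for a strongly convex plus a weakly convex term with convex sum~\cite{bayram}. Both results concern full updates. Randomized block updates converge for every penalty on convex problems~\cite{iutzeler,combettes}, by an argument based on the distance to a solution. The race described above resembles the time-scale separation needed by gradient descent-ascent~\cite{gda}. Our Lyapunov function draws on the Moreau-envelope method of~\cite{davis}, on sup-inf regularization~\cite{lasry}, and, for rarely seen clients, on the upper models of~\cite{mairal}.

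\textbf{Federated Learning:} The nonconvex guarantees in~\cite{fedpd,feddyn,feddr,fedadmm} use penalties of order $L$, as does the recent inertial method~\cite{inertial}. FedDyn is analyzed under strong convexity of the average in~\cite{daiyan}. Bounds involving average rather than worst-case unavailability appear in~\cite{mifa}. Outside FL, the factor $\sqrt{\sigma L}$ is attained by nested accelerated methods~\cite{catalyst,lanyang}, with lower bounds in~\cite{zhougu}. For particular samplings, such as uniform independent draws, variance reduction gives a better dependence on $n$ than ours~\cite{lanyang,tyurin,peng}. Theorem~\ref{thm:lower} shows that such gains cannot be guaranteed from the probabilities $p_i$ alone. Its proof adapts the hard function of~\cite{carmon} and the splitting of a chain between machines used in~\cite{arjevani}.

\section{Preliminaries and Problem Formulation}
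We write $[n]=\{1,\dots,n\}$ and use Euclidean norms throughout.

\begin{assume}\label{as:1}
The function $g$ is proper, closed and convex, and $F^\star=\inf F>-\infty$. The initial point $x^0$ lies in $\mathrm{dom}\,g$, and $F(x^0)-F^\star\le\Delta$.
\end{assume}

\begin{assume}\label{as:2}
\textbf{(Curvature)} Each $\nabla f_i$ is $L$-Lipschitz and each $f_i+\frac\sigma2\|\cdot\|^2$ is convex, where $0<\sigma\le L$.
\end{assume}

\begin{assume}\label{as:3}
\textbf{(Proper sampling)} Conditionally on the past, client $i$ belongs to the active set $\Sk$ with probability $p_i>0$. We put $\hat p=\min_ip_i$.
\end{assume}

Nothing is assumed about the similarity of the $f_i$ or the dependence between clients within a round. Assumption~\ref{as:2} implies that for all $x,y$ there is a symmetric matrix $H$ with
\begin{equation}\label{eq:secant}
\nabla f_i(x)-\nabla f_i(y)=H(x-y),\qquad -\sigma I\preceq H\preceq LI .
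\end{equation}
To see this, average the Hessian of a mollification of $f_i$ along the segment and pass to a subsequential limit.

\begin{define}
\textbf{($\varepsilon$-stationarity)} Let $R(x)=\mathrm{dist}(0,\partial F(x))$, where $\partial F=\frac1n\sum_i\nabla f_i+\partial g$. A random point $x$ is $\varepsilon$-stationary if $\E R(x)^2\le\varepsilon^2$.
\end{define}

\begin{define}
\textbf{(Moreau gradient)} Let $F_\sigma(x)=\min_y\{F(y)+\sigma\|y-x\|^2\}$, let $P(x)$ be the minimizer, and let $G(x)=2\sigma(x-P(x))$.
\end{define}

The norm of $G$ is the usual stationarity measure for weakly convex problems~\cite{davis}. The inner problem is $\sigma$-strongly convex, and
\begin{equation}\label{eq:moreau}
G(x)\in\partial F(P(x)),\quad \|G(x)\|^2\le8\sigma\big(F(x)-F_\sigma(x)\big),\quad \|G(x)-G(x')\|\le2\sigma\|x-x'\|.
\end{equation}
The last bound follows by expanding $\ip{G(x)-G(x')}{P(x)-P(x')}\ge-\sigma\|P(x)-P(x')\|^2$.

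\section{The FedADMM Algorithm}
Algorithm~\ref{alg} states FedADMM with exact local solves, penalties $\eta_i>\sigma$, their mean $\bar\eta$, and a relaxation $\alpha\in(0,1]$. Equal penalties and $\alpha=1$ give the iteration of~\cite{fedadmm}, and $\alpha$ is the relaxation parameter of FedDR. We initialize the multipliers with local gradients. This requires hearing once from each client, which takes $O(\hat p^{-1}\log 2n)$ rounds in expectation by a union bound.

\begin{algorithm}[h]
\caption{FedADMM with client-specific penalties}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize} $x_i^0=x^0$, $z_i^0=-\nabla f_i(x^0)$ and $\hat x_i^0=x_i^0+z_i^0/\eta_i$ for all $i$.
\For{$k=0,1,\dots$}
\State Server: $\bar x^k=\prox_{g/\bar\eta}\big(\frac1{n\bar\eta}\sum_i\eta_i\hat x_i^k\big)$
\For{each client $i\in\Sk$}
\State $v_i=\alpha\bar x^k+(1-\alpha)x_i^k$
\State $x_i^{k+1}=\arg\min_x\{f_i(x)+\ip{z_i^k}{x-v_i}+\frac{\eta_i}2\|x-v_i\|^2\}$
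\State $z_i^{k+1}=z_i^k+\eta_i(x_i^{k+1}-v_i)$
\State $\hat x_i^{k+1}=x_i^{k+1}+z_i^{k+1}/\eta_i$; send $\hat x_i^{k+1}-\hat x_i^k$ to the server
\EndFor
\State All other clients keep their variables.
\EndFor
\end{algorithmic}
\end{algorithm}

We use the change of variables from~\cite{fedadmm}. Lines 6 and 7 give $z_i^k=-\nabla f_i(x_i^k)$ for all $k$. Dropping the round index, put
\[
u_i=\nabla f_i(x_i),\qquad s_i=x_i+u_i/\eta_i,\qquad r_i=\bar x-x_i .
\]
Then $x_i=\prox_{f_i/\eta_i}(s_i)$, so $s=(s_1,\dots,s_n)$ determines the state. One round reads
\begin{equation}\label{eq:dr}
-\avg(u_i+\eta_ir_i)\in\partial g(\bar x),\qquad s_i^+=s_i+\alpha r_i\quad(i\in\Sk).
\end{equation}
Each $s^k$ takes finitely many values, so expectations of functions of $s^k$ are finite.

\section{From the Augmented Lagrangian to a Participation Envelope}
\subsection{Admissible penalties}
We compare each $p_i$ with a reference rate $\beta>0$, which the algorithm does not use. Define
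\[
t_i=\frac{\beta}{\beta+p_i},\qquad \kappa_i=t_i\eta_i,\qquad \Lambda_i=\frac{\eta_i}{t_i},\qquad\bar\kappa=\avg\kappa_i .
\]

\begin{define}\label{def:adm}
\textbf{(Admissibility)} Let $\delta\in(0,1]$. The penalties are $\delta$-admissible if, for some $\beta>0$, we have $\bar\kappa\ge(1+\delta)\sigma$ and each client satisfies one of
\[
\text{\rm(A)}\quad \Lambda_i\ge\frac{2+\delta}{2-\alpha}L\ \text{ and }\ \max\Big\{t_i,\frac\sigma{\eta_i}\Big\}\le\frac{\delta^2}{100};
\qquad\quad
\text{\rm(B)}\quad t_i^2\eta_i\ge\frac{20L}{\delta}.
\]
\end{define}

Clients of type (A) appear often and may use small penalties. Type (B) accommodates clients that appear too rarely for this. For the rest of the section, fix admissible penalties and assign one type to each client. We will use
\begin{equation}\label{eq:ids}
p_i\kappa_i=\beta(\eta_i-\kappa_i),\qquad \kappa_i\Big(1+\frac\beta{p_i}\Big)=\frac{\beta\eta_i}{p_i},\qquad \sigma\le\bar\kappa\le\beta\M .
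\end{equation}

\subsection{The envelope}
For a trial point $c\in\mathbb R^d$, define
\[
\phi_i(s_i,c)=
\begin{cases}
\displaystyle\max_{\xi}\Big\{f_i(\xi)+\eta_i\ip{s_i-c}{c-\xi}-\frac{\Lambda_i}2\|c-\xi\|^2\Big\}&\text{for type (A)},\\[2mm]
\displaystyle f_i(x_i)+\ip{u_i}{c-x_i}+\frac{\kappa_i}2\|c-x_i\|^2&\text{for type (B)}.
\end{cases}
\]
The \emph{participation envelope} is
\begin{equation}\label{eq:V}
V(s)=\min_c\Big\{g(c)+\avg\phi_i(s_i,c)\Big\}.
\end{equation}
The type (A) term is an augmented Lagrangian with a negative penalty, maximized over the local variable. Only $\Lambda_i=\eta_i(1+p_i/\beta)$ has to dominate $L$, and this is what allows $\eta_i$ to be small.

\begin{lem}\label{lem:basic}
The minimum in~\eqref{eq:V} is attained, $V\ge F^\star$, and $V(s^0)\le F(x^0)$. For type (A) the maximizer $\xi_i$ is unique and, with $e_i=c-\xi_i$,
\begin{gather}
\Lambda_ie_i=\eta_i(s_i-c)-\nabla f_i(\xi_i),\qquad \nabla_c\phi_i=\nabla f_i(\xi_i)-\eta_ie_i,\label{eq:foc}\\
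\phi_i(s_i+v,c)\le\phi_i(s_i,c)+\eta_i\ip{e_i}{v}+\frac{\eta_i^2\|v\|^2}{2(\Lambda_i-L)}\quad\text{for all }v.\label{eq:smooth}
\end{gather}
\end{lem}

\begin{proof}
For type (A), the function $\psi=\frac{\Lambda_i}2\|\cdot\|^2-f_i$ is $(\Lambda_i-L)$-strongly convex, and
\[
\phi_i(s_i,c)=\psi^*\big((\Lambda_i+\eta_i)c-\eta_is_i\big)+\eta_i\ip{s_i-c}{c}-\tfrac{\Lambda_i}2\|c\|^2 .
\]
The gradient of the conjugate $\psi^*$ is $(\Lambda_i-L)^{-1}$-Lipschitz and equals $\xi_i$ at the displayed argument. This gives~\eqref{eq:foc} and~\eqref{eq:smooth}.

Taking $\xi=(1+t_i)c$ bounds $\phi_i$ below by $\frac12(\kappa_i-(1+t_i)^2\sigma)\|c\|^2$ plus an affine function of $c$, and $(1+t_i)^2\le1+\delta/3$. Type (B) terms have quadratic part $\frac{\kappa_i}2\|c\|^2$, and $g$ has an affine minorant. Since $\bar\kappa\ge(1+\delta)\sigma$, the objective in~\eqref{eq:V} is coercive, so its minimum is attained.

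Next, $\phi_i(s_i,c)\ge f_i(c)$: take $\xi=c$ for type (A), and use $\kappa_i\ge L$ for type (B). Hence $V\ge F^\star$. Finally, at $s=s^0$ and $c=x^0$ we have $\xi_i=x^0$ for type (A), and $\phi_i=f_i(x^0)$ for both types.
\end{proof}

\subsection{Expected descent}
Fix a state $s$ and a minimizer $c$ in~\eqref{eq:V}. Put $a=\bar x-c$ and $b_i=x_i-c=a-r_i$. For type (A), let
\[
h_i=u_i-\nabla f_i(\xi_i),\qquad w_i=(1+t_i)b_i,\qquad y_i=h_i+\sigma w_i .
\]
For type (B), let $y_i=0$. Define
\[
D_i=\kappa_i\|a\|^2+(\eta_i-\kappa_i)\|r_i\|^2+\frac{\|y_i\|^2}{\Lambda_i},\qquad D=\avg D_i .
\]

\begin{lem}\label{lem:descent}
Conditionally on the past, $\E V(s^+)\le V(s)-\frac{\alpha\beta\delta}8D$.
\end{lem}

\begin{proof}
Optimality of $c$ gives $-\frac1n\sum_i\nabla_c\phi_i\in\partial g(c)$. By~\eqref{eq:dr} and monotonicity of $\partial g$,
\[
\avg\ip{\nabla_c\phi_i-u_i-\eta_ir_i}{a}\ge0 .
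\]
Bound $V(s^+)$ by keeping the same $c$. The bound is a sum over clients, so only the marginals $p_i$ enter its expectation. Adding $\alpha\beta$ times the last display gives $\E V(s^+)-V(s)\le\frac{\alpha\beta}n\sum_iY_i$, where
\[
Y_i=\frac{p_i}{\alpha\beta}\big[\phi_i(s_i+\alpha r_i,c)-\phi_i(s_i,c)\big]+\ip{\nabla_c\phi_i-u_i-\eta_ir_i}{a}.
\]
We claim that every client satisfies
\begin{equation}\label{eq:claim}
Y_i\le-\Big[\Big(1-\frac\delta{18}\Big)\kappa_i-\Big(1+\frac\delta3\Big)\sigma\Big]\|a\|^2-\frac\delta8\Big[(\eta_i-\kappa_i)\|r_i\|^2+\frac{\|y_i\|^2}{\Lambda_i}\Big].
\end{equation}
The first bracket may be negative for some clients. However, $a$ is common to all of them, and $\sigma\le\bar\kappa/(1+\delta)$. The average of that bracket is therefore at least $\delta\bar\kappa\big(\frac2{3(1+\delta)}-\frac1{18}\big)\ge\delta\bar\kappa/8$, so the claim implies the lemma.

To prove the claim, drop the index $i$. Since $b=a-r$,
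\begin{equation}\label{eq:cancel}
(\eta-\kappa)\ip br-\ip{\kappa b+\eta r}{a}=-\kappa\|a\|^2-(\eta-\kappa)\|r\|^2 .
\end{equation}

\emph{Type (A).} By~\eqref{eq:foc}, $\Lambda e=\eta b+h$. Together with $p\eta/\beta=(1-t)\Lambda$, this gives
\[
\frac{p\eta}\beta\,e=(\eta-\kappa)b+(1-t)h,\qquad \nabla_c\phi-u=-\kappa b-(1+t)h .
\]
Insert these into~\eqref{eq:smooth} and the definition of $Y$. Using~\eqref{eq:cancel} and $(1+t)a-(1-t)r=w+2tr$, we obtain
\begin{equation}\label{eq:YA}
Y\le-\kappa\|a\|^2-(\eta-\kappa)\Big(1-\frac{\alpha\Lambda}{2(\Lambda-L)}\Big)\|r\|^2-\ip h{w+2tr}.
\end{equation}
Condition (A) gives $\eta-\kappa\ge0.99\eta$ and
\[
1-\frac{\alpha\Lambda}{2(\Lambda-L)}\ge\frac{\delta(2-\alpha)}{2(\alpha+\delta)}\ge\frac\delta4 .
\]

It remains to bound the last term of~\eqref{eq:YA}. We have $x-\xi=b+e=w+h/\Lambda$, so~\eqref{eq:secant} gives $h=H(I-H/\Lambda)^{-1}w$. The eigenvalues of this symmetric matrix lie in $[-\sigma,L\Lambda/(\Lambda-L)]$, and $L\Lambda/(\Lambda-L)\le2\Lambda/\delta$. Hence $y=Bw$ with $0\preceq B\preceq(3\Lambda/\delta)I$, and $\ip yw\ge\delta\|y\|^2/(3\Lambda)$. By Young's inequality,
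\begin{align*}
-\ip h{w+2tr}&=-\ip yw-2t\ip yr+\sigma\|w+tr\|^2-\sigma t^2\|r\|^2\\
&\le-\frac{\delta\|y\|^2}{6\Lambda}+\frac{6t\eta}\delta\|r\|^2+\sigma\|(1+t)a-r\|^2 .
\end{align*}
By (A), $6t\eta/\delta\le0.06\,\delta\eta$. The last term is at most
\[
\Big(1+\frac\delta4\Big)(1+t)^2\sigma\|a\|^2+\Big(1+\frac4\delta\Big)\sigma\|r\|^2\le\Big(1+\frac\delta3\Big)\sigma\|a\|^2+0.05\,\delta\eta\|r\|^2 .
\]
Since $0.99/4-0.06-0.05>1/8$, the claim follows.

\emph{Type (B).} Let $x'$ and $u'$ be the increments of $x$ and $u$ when the client is active, so that $x'+u'/\eta=\alpha r$. Weak convexity gives $f(x+x')-f(x)-\ip{u+u'}{x'}\le\frac\sigma2\|x'\|^2$. Thus
\[
\phi(s+\alpha r,c)-\phi(s,c)\le\alpha\kappa\ip br-(1+t)\ip{u'}b+\frac{\kappa+\sigma}2\|x'\|^2 .
\]
Condition (B) gives $\sigma\le L\le\delta t\kappa/20$. As $\|u'\|\le L\|x'\|$, we get $\|x'\|\le\frac{20}{19}\alpha\|r\|$. The right side is therefore at most
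\[
\alpha\kappa\Big[\ip br+0.6\|r\|^2+\frac{\delta t}9\|r\|\|b\|\Big]\le\alpha\kappa\Big[\ip br+0.8\|r\|^2+\frac{\delta t}{18}\|a\|^2\Big],
\]
where we used $2\|r\|\|b\|\le3\|r\|^2+\|a\|^2$. Now $\nabla_c\phi=u-\kappa b$ and $p\kappa/\beta=\eta-\kappa$. By~\eqref{eq:cancel},
\[
Y\le-\Big(1-\frac\delta{18}\Big)\kappa\|a\|^2-0.2(\eta-\kappa)\|r\|^2,
\]
which implies~\eqref{eq:claim}.
\end{proof}

\section{Theoretical Analysis}
We first turn the descent inequality into a rate. We then locate the stability threshold, and finally optimize the penalties. Assumptions~\ref{as:1}--\ref{as:3} are in force throughout. Numerical constants have not been optimized.

\begin{thm}\label{thm:conv}
\textbf{(Convergence with small penalties)} Let the penalties be $\delta$-admissible, and put $\Gamma=\frac1n\sum_i(\eta_i+L)^2/(p_i\kappa_i)$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
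\sum_{k\ge0}\E\|G(\bar x^k)\|^2\le\frac{600\,\M\Delta}{\alpha\delta},\qquad
\sum_{k\ge0}\E R(\bar x^k)^2\le\frac{8\Gamma\Delta}{\alpha\delta}.
\end{equation}
In particular, $R(\bar x^k)\to0$ almost surely and in mean square. If also $F-F^\star\le R^2/(2\mu)$ on $\mathrm{dom}\,g$ for some $\mu>0$, then
\begin{equation}\label{eq:linear}
\E R(\bar x^k)^2\le\frac{8\Gamma\Delta}{\alpha\delta}\,e^{-k/\tau},\qquad \tau=\frac{176}{\alpha\delta}\Big(\frac\M\sigma+\frac\M\mu+\frac1{\hat p}\Big).
\end{equation}
\end{thm}

\begin{proof}
Write $D^k$ for the value of $D$ in round $k$. Lemmas~\ref{lem:basic} and~\ref{lem:descent} give $\sum_k\beta\,\E D^k\le8\Delta/(\alpha\delta)$. So~\eqref{eq:rate} follows once we show
\begin{equation}\label{eq:control}
R(\bar x)^2\le\beta\Gamma D,\qquad\|G(\bar x)\|^2\le75\beta\M D .
\end{equation}
By~\eqref{eq:dr}, $R(\bar x)\le\frac1n\sum_i(\eta_i+L)\|r_i\|$. Cauchy--Schwarz and~\eqref{eq:ids} give the first bound.

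For the second bound we build a lower model of $F$ at $c$. For type (A), $\Lambda_ie_i=(\eta_i-(1+t_i)\sigma)b_i+y_i$. Hence, using Cauchy--Schwarz again,
\begin{equation}\label{eq:ebound}
\Lambda_i\|e_i\|\le\eta_i\|a\|+\eta_i\|r_i\|+\|y_i\|,\qquad\Lambda_i\|e_i\|^2\le3D_i .
\end{equation}
Set $\gamma_i=(\eta_i-\sigma)e_i$ for type (A), and $\gamma_i=\nabla f_i(c)-u_i+\kappa_ib_i$ for type (B). For both types and all $v$,
\begin{equation}\label{eq:model}
f_i(c+v)\ge f_i(c)-3D_i+\ip{\nabla_c\phi_i+\gamma_i}v-\frac\sigma2\|v\|^2 .
\end{equation}
For type (B) this follows from weak convexity at $c$. For type (A), apply weak convexity at $\xi_i$, and then use $f_i(\xi_i)+\ip{\nabla f_i(\xi_i)}{e_i}\ge f_i(c)-\frac L2\|e_i\|^2$ and $\frac{L+\sigma}2\|e_i\|^2\le3D_i$.

For both types, $\|\gamma_i\|\le2\kappa_i\|a\|+2\kappa_i\|r_i\|+t_i\|y_i\|$. By~\eqref{eq:ids},
\[
\|\gamma_i\|^2\le\Big(4\kappa_i+\frac{4\kappa_i\beta}{p_i}+\kappa_i\Big)D_i\le\frac{5\beta\eta_i}{p_i}D_i .
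\]
So the mean $\gamma$ of the $\gamma_i$ satisfies $\|\gamma\|^2\le5\beta\M D$. Average~\eqref{eq:model} and add the subgradient inequality for $g$ at $c$. This gives
\[
F(c+v)+\sigma\|v\|^2\ge F(c)-3D+\ip\gamma v+\frac\sigma2\|v\|^2 .
\]
Minimize over $v$, and use $\sigma\le\beta\M$ and~\eqref{eq:moreau}:
\begin{equation}\label{eq:gap}
F(c)-F_\sigma(c)\le\frac{11\beta\M D}{2\sigma},\qquad\|G(c)\|^2\le44\beta\M D .
\end{equation}
Also $\|G(\bar x)-G(c)\|\le2\sigma\|a\|\le2\sqrt{\beta\M D}$. Since $(\sqrt{44}+2)^2<75$, this proves~\eqref{eq:control}.

Now assume the additional condition. Applying it at $P(c)$ gives
\[
F_\sigma(c)-F^\star\le\Big(\frac1{2\mu}+\frac1{4\sigma}\Big)\|G(c)\|^2 .
\]
For type (A), \eqref{eq:foc} and weak convexity give $\phi_i-f_i(c)\le\Lambda_i\|e_i\|^2\le3D_i$. For type (B), $\phi_i-f_i(c)\le\kappa_i\|b_i\|^2\le(1+\beta/p_i)D_i$. Thus $V(s)-F(c)\le\beta(3\M/\sigma+1/\hat p)D$. Adding these estimates and~\eqref{eq:gap},
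\[
V(s)-F^\star\le22\beta\Big(\frac\M\sigma+\frac\M\mu+\frac1{\hat p}\Big)D .
\]
Lemma~\ref{lem:descent} now yields $\E V(s^k)-F^\star\le e^{-k/\tau}\Delta$. It also yields $\alpha\beta\delta D/8\le V(s)-F^\star$. Together with~\eqref{eq:control}, these prove~\eqref{eq:linear}.
\end{proof}

The next theorem shows that the number $\Theta$ in~\eqref{eq:theta} decides stability.

\begin{thm}\label{thm:threshold}
\textbf{(Stability threshold)} Fix a proper sampling, $\alpha\in(0,1]$ and penalties $\eta_i>\sigma$.
\begin{enumerate}
\item[(i)] The penalties are $\delta$-admissible, so that Theorem~\ref{thm:conv} applies, if
\[
\Theta\ge\frac{2+7\delta}{2-\alpha}\,\sigma L\qquad\text{and}\qquad\min\{\eta_1,\dots,\eta_n,\hat p\M\}\ge\frac{300\sigma}{\delta^2}.
\]
\item[(ii)] Suppose $L\ge n\sigma$ and $\Theta\le\sigma(L-\sigma)$. Then there is a problem in $\mathbb R^2$, with quadratic $f_i$ and strongly convex $F$, on which
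\[
\limsup_{k\to\infty}\big(\E R(\bar x^k)^2\big)^{1/k}>1 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $\beta=(1+2\delta)\sigma/\M$. Then $t_i\le\beta/\hat p\le\delta^2/100$. Since $t_i=(1-t_i)\beta/p_i$, we get $\bar\kappa\ge(1-\delta^2/100)\beta\M\ge(1+\delta)\sigma$. Moreover $(1+2\delta)(2+\delta)\le2+7\delta$, so
\[
\Lambda_i\ge\frac{p_i\eta_i}\beta\ge\frac\Theta{(1+2\delta)\sigma}\ge\frac{2+\delta}{2-\alpha}L .
\]
Hence every client is of type (A).

(ii) Let $j$ minimize $p_j\eta_j$. Take $x^0=(1,0)$, and let $g$ be the indicator of the line spanned by $x^0$. For $\theta\in(0,1)$, put $v=(\sqrt\theta,\sqrt{1-\theta})$ and $f_i(x)=\frac12x^TH_ix$, where
\[
H_j=-\sigma I+(L+\sigma)vv^T,\qquad H_i=-\sigma I\quad(i\ne j).
\]
The iteration is linear. By Assumption~\ref{as:3}, the means satisfy
\begin{gather*}
(\eta_iI+H_i)\,\E(x_i^{k+1}-x_i^k)=\alpha p_i\eta_i\,\E(\bar x^k-x_i^k),\\
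\sum_i\ip{x^0}{H_i\E x_i^k+\eta_i\E(\bar x^k-x_i^k)}=0 .
\end{gather*}
Write $\E\bar x^k=q_kx^0$ and $Q(\zeta)=\sum_k(q_k-1)(1+\alpha\zeta)^{-k-1}$. This series converges for large $|\zeta|$. By the first equation, the same transform of $\E x_i^k-x^0$ equals
\[
p_i\eta_i\big[\zeta(\eta_iI+H_i)+p_i\eta_iI\big]^{-1}x^0\,Q(\zeta).
\]
Substituting into the second equation gives
\begin{equation}\label{eq:Q}
Q(\zeta)=-\frac{Z(0)}{\alpha\zeta Z(\zeta)},
\end{equation}
where
\[
Z=\avg Z_{i,-\sigma}+\frac\theta n\big(Z_{j,L}-Z_{j,-\sigma}\big),\qquad
Z_{i,\lambda}(\zeta)=\eta_i\,\frac{\zeta(\eta_i+\lambda)+p_i\lambda}{\zeta(\eta_i+\lambda)+p_i\eta_i}.
\]
These functions are continuous on $[0,\infty)$, and
\[
Z_{i,\lambda}(0)=\lambda,\qquad Z_{i,\lambda}'(0)=\frac{\eta_i^2-\lambda^2}{p_i\eta_i},\qquad Z_{i,\lambda}(\infty)=\eta_i .
\]
In particular, $Z(0)$ is the curvature of $F$ along the line.

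At $\theta_0=n\sigma/(L+\sigma)<1$ we have $Z(0)=0$ and
\[
Z'(0)=\avg\frac{\eta_i^2-\sigma^2}{p_i\eta_i}-\frac{\sigma(L-\sigma)}{p_j\eta_j}<\frac{\Theta-\sigma(L-\sigma)}{p_j\eta_j}\le0 .
\]
So $Z(\zeta_0)<0$ for some $\zeta_0>0$. Choose $\theta$ slightly above $\theta_0$. Then $Z(0)>0$, so $F$ is strongly convex, and still $Z(\zeta_0)<0$. As $Z(\infty)=\bar\eta>0$, there is a root $\zeta_1>\zeta_0$. By~\eqref{eq:Q} it is a pole of $Q$, which forces $\limsup_k|q_k|^{1/k}\ge1+\alpha\zeta_1$. Finally, $R(\bar x^k)=Z(0)\|\bar x^k\|$, so $\E R(\bar x^k)^2\ge Z(0)^2q_k^2$.
\end{proof}

\begin{coro}\label{cor:common}
\textbf{(Common penalty)} Fix a proper sampling and $\alpha$, and let
\[
\chi=\frac{1/\hat p}{\frac1n\sum_i1/p_i}\in[1,n].
\]
Let $\eta^\star$ be the infimum of those $\eta_0\ge\sigma$ for which every common penalty $\eta>\eta_0$ gives $\E R(\bar x^k)^2\to0$ on every problem satisfying Assumptions~\ref{as:1} and~\ref{as:2}. As $L/\sigma\to\infty$,
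\[
1-o(1)\le\frac{\eta^\star}{\sqrt{\chi\sigma L}}\le\sqrt{\frac2{2-\alpha}}+o(1).
\]
\end{coro}

\begin{proof}
Here $\Theta=\eta^2/\chi$ and $\hat p\M=\eta/\chi$. Theorem~\ref{thm:threshold}(ii) gives the lower bound. For fixed $\delta$ and large $L/\sigma$, the second condition of part (i) holds for all $\eta\ge\sqrt{\chi\sigma L}$. Letting $\delta\to0$ gives the upper bound.
\end{proof}

\begin{remark}
If all $p_i$ equal $p$, then $\chi=1$. With $\alpha=1$, the penalty $\eta=\max\{3\sqrt{\sigma L},300\sigma\}$ gives $\frac1K\sum_{k<K}\E\|G(\bar x^k)\|^2\le600\eta\Delta/(pK)$. This is an accelerated rate without momentum or restarts, and the penalty depends on neither $n$ nor $p$.
\end{remark}

We now choose admissible penalties that make $\M$ small. Order the clients so that $p_1\le\dots\le p_n$, and define
\[
\Psi=\min_{0\le m\le n}\bigg\{\frac Ln\sum_{i\le m}\frac1{p_i}+\Big(\frac{\sigma L}n\sum_{i>m}\frac1{p_i^2}\Big)^{1/2}\bigg\}.
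\]
The mean of the $t_i^2$ increases continuously from $0$ to $1$ with $\beta$. Choose $\beta$ and the penalties by
\begin{equation}\label{eq:opt}
\avg t_i^2=\frac{2\sigma}{3L},\qquad
\eta_i=\begin{cases}\max\{3t_iL,\,100\sigma\}&\text{if }t_i\le1/100,\\ 20L/t_i^2&\text{otherwise.}\end{cases}
\end{equation}
Up to constants, the penalty is inversely proportional to $p_i$ and clipped to $[\sigma,L]$. To obtain small $R$ as well as small $\|G\|$, we add one short run at the end.

\begin{thm}\label{thm:upper}
\textbf{(Round complexity)} Run Algorithm~\ref{alg} with $\alpha=1$ and penalties~\eqref{eq:opt} for $K$ rounds, and draw $\tilde x$ uniformly from $\bar x^0,\dots,\bar x^{K-1}$. Run it again from $\tilde x$ for $K'$ rounds, with $g$ replaced by $g+\sigma\|\cdot-\tilde x\|^2$. For suitable $K$ and $K'$, the last server iterate is $\varepsilon$-stationary for~\eqref{eq:prob}. The expected number of rounds, including both initializations, is
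\[
O\Big(\frac{\Psi\Delta}{\varepsilon^2}+\Big(\frac\Psi\sigma+\frac1{\hat p}\Big)\log\frac{2nL}{\sigma\hat p}\Big).
\]
\end{thm}

\begin{proof}
Every client has $\eta_i\ge3t_iL$, so $\bar\kappa\ge2\sigma$ and the penalties are $1$-admissible. Also $\eta_i=O(t_iL+\sigma)$. Let $m$ attain the minimum in $\Psi$. Using $t_i\le1$ for $i\le m$ and Cauchy--Schwarz for $i>m$ gives $\frac Ln\sum_it_i/p_i\le\Psi$. The same split gives $\frac\sigma n\sum_i1/p_i\le\Psi$. Hence $\M=O(\Psi)$.

By~\eqref{eq:rate}, $\E\|G(\tilde x)\|^2\le600\M\Delta/K$ and $\E R(\tilde x)^2\le8\Gamma\Delta/K$. The second objective is $\sigma$-strongly convex. Its minimizer is $P(\tilde x)$, and its initial gap is at most $R(\tilde x)^2/(2\sigma)$. Let $\tilde R$ be its stationarity measure and let $x$ be the output. By~\eqref{eq:linear} with $\mu=\sigma$,
\[
\E\tilde R(x)^2\le\frac{32\Gamma^2\Delta}{\sigma K}e^{-K'/\tau}\le\frac{\M\Delta}K
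\qquad\text{for }K'=\Big\lceil\tau\log\frac{32\Gamma^2}{\sigma\M}\Big\rceil .
\]
Since $\sigma\|x-P(\tilde x)\|\le\tilde R(x)$, we have
\[
R(x)\le\tilde R(x)+2\sigma\|x-\tilde x\|\le3\tilde R(x)+\|G(\tilde x)\|.
\]
So $K=\lceil1218\M\Delta/\varepsilon^2\rceil$ suffices. Finally, $\sigma\le\eta_i=O(L)$ and $\beta\ge\hat p\max_it_i\ge\hat p\sqrt{2\sigma/(3L)}$. Thus $\Gamma^2/(\sigma\M)$ is bounded by a polynomial in $L/(\sigma\hat p)$, which gives the stated count.
\end{proof}

For the lower bound, take $g\equiv0$ and $x^0=0$. Following~\cite{carmon}, we consider methods that use a coordinate only after an oracle has revealed it.

\begin{define}
\textbf{(Zero-respecting method)} Let $J_0=\emptyset$. In round $k$, each active client makes any finite number of calls to $\nabla f_i$ and to $\prox_{f_i/\eta}$, with any $\eta>\sigma$. Each query is supported on $J_k$ together with the supports of that client's earlier answers. The set $J_{k+1}$ is the union of $J_k$ and the supports of all answers. At a stopping time $K$, the method returns a point supported on $J_K$.
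\end{define}

This class allows momentum, variance reduction and unlimited local work. It contains the method of Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:lower}
\textbf{(Lower bound)} There is a numerical constant $c_0>0$ with the following property. Let $n\ge2$, $p\in(0,1]^n$ and $\varepsilon^2\le c_0\Delta\min\{\sigma,L/n\}$. Let $\omega$ be the smaller of $1+\log n$ and the number of distinct values among the $p_i$. Then there are a sampling with probabilities $p_i$ and a problem satisfying Assumptions~\ref{as:1} and~\ref{as:2} on which every zero-respecting method with an $\varepsilon$-stationary output has
\[
\E K\ge\frac{c_0\Psi\Delta}{\omega\,\varepsilon^2}.
\]
\end{thm}

\begin{proof}
Let $W$ be the maximum over $m\in[n]$ of $p_m^{-1}\min\{Lm/n,\sqrt{\sigma Lm/n}\}$, and put $m_0=\lfloor n\sigma/L\rfloor$. Then
\[
\frac L{np_i}\le\frac Wi\quad(i\le m_0),\qquad\frac{\sigma L}{np_i^2}\le\frac{W^2}i\quad(i>m_0).
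\]
Sum these bounds, either directly or using the last index of each run of equal $p_i$ in each range. This gives $\Psi\le(\omega+\sqrt\omega)W\le2\omega W$. Fix $m$ attaining $W$, and put $\theta=m/n$.

We use Lemmas 2 and 3 of~\cite{carmon}, with their parameter $r=1$. They provide a function $\Upsilon\ge0$ with $\Upsilon(0)\le10$ and $\Upsilon'(0)=0$, whose derivative is $\ell$-Lipschitz for a numerical constant $\ell\ge1$. For $T\ge1$ and $\nu\in(0,1]$, the function
\[
\bar f(x)=\frac{\sqrt\nu}2(x_1-1)^2+\frac12\sum_{j=1}^T(x_{j+1}-x_j)^2+\nu\sum_{j=1}^T\Upsilon(x_j)
\]
satisfies $\|\nabla\bar f(x)\|>\nu^{3/4}/4$ whenever $x_T=x_{T+1}=0$. Subscripts on $x$ here denote coordinates. Set
\[
A=\frac{\theta L}{7\ell},\qquad\nu=\min\Big\{1,\frac\sigma{\theta L}\Big\},\qquad\rho=\frac{8\varepsilon}{A\nu^{3/4}},\qquad T=\Big\lfloor\frac{A\sqrt\nu\,\Delta}{1280\varepsilon^2}\Big\rfloor,
\]
and $F(x)=A\rho^2\bar f(x/\rho)$. For small $c_0$ we have $\varepsilon^2\le A\nu\Delta/1280$. Then $T\ge1$ and
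\[
F(0)-F^\star\le\frac{32\varepsilon^2}{A\nu}+\frac{640\varepsilon^2T}{A\sqrt\nu}\le\Delta .
\]
Also $\|\nabla F(x)\|>2\varepsilon$ whenever $x_T=x_{T+1}=0$.

Let $\mathcal I=\{1,\dots,\lceil m/2\rceil\}$. Both $\mathcal I$ and its complement have at least $m/3$ members. Give each client in $\mathcal I$ the first term and the squared differences with even $j$, multiplied by $n/|\mathcal I|$. Give each other client those with odd $j$, multiplied by $n/(n-|\mathcal I|)$. Give every client the $\Upsilon$ terms. The resulting $f_i$ average to $F$. Their curvature is at least $-A\nu\ell\ge-\sigma$ and at most $6A/\theta+A\nu\ell\le L$.

Let $\Sk=\{i:U_k\le p_i\}$, with the $U_k$ independent and uniform on $[0,1]$. Then $\Sk$ meets $\mathcal I$ with probability at most $p_m$. Let $N$ count the rounds in which it does, so that $\E N\le p_m\E K$ by Wald's identity.

Clients outside $\mathcal I$ have losses separable over the blocks $\{1,2\},\{3,4\},\dots$, and clients in $\mathcal I$ over $\{1\},\{2,3\},\dots$. On every block except $\{1\}$, both oracles map zero to zero. By induction, $J_K\subseteq[2N]$. The output therefore has gradient norm above $2\varepsilon$ when $2N<T$. So $\varepsilon$-stationarity forces $\mathbb P(2N\ge T)\ge3/4$, and hence $\E K\ge3T/(8p_m)$. Since $A\sqrt\nu/p_m=W/(7\ell)$, the theorem follows.
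\end{proof}

\begin{remark}
Under the assumptions of~\cite{fedadmm} alone we may take $\sigma=L$. Then $\Psi\le\frac Ln\sum_i1/p_i$, which is smaller than $L/\hat p$ by the factor $\chi$. For general $\sigma$, we have $\Psi\le\sqrt{\sigma L}\,(\frac1n\sum_ip_i^{-2})^{1/2}$.
\end{remark}

\section{Numerical Example}
We illustrate Theorem~\ref{thm:threshold} by evaluating its formulas; no simulation is involved. Take $n=20$, $\sigma=1$, $L=10^4$, $\alpha=1$ and the common penalty $\eta=300$. The condition of~\cite{fedadmm} would require $\eta>2\cdot10^4$.

\noindent\textbf{Rare participation:} Let $p_i=0.01$ for all $i$. Then $\Theta=9\sigma L$ and $\hat p\M=300$. Part (i) applies with $\delta=1$, so FedADMM converges on every problem in the class.

\noindent\textbf{More participation:} Keep $p_1=0.01$, and let the other nineteen clients attend every round. Now $\M=1785$ and $\Theta=5355<\sigma(L-\sigma)$. In the construction of part (ii), $\theta=21/10001$ gives $Z(0)=0.05$ and $Z(2\cdot10^{-4})\approx-0.014$. The mean iterate is therefore unbounded, although no client participates less than before.

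\noindent\textbf{Repair:} Raise only $\eta_1$, to $6000$. Then $\M=30285$, both conditions of part (i) hold again, and convergence is restored.

\section{Conclusion}
For ill-conditioned problems, the stability of FedADMM under partial participation is decided by comparing $\Theta$ with $\sigma L$. Penalties inversely proportional to availability make the algorithm nearly minimax optimal for every vector of participation probabilities. Two gaps remain: the factor $\sqrt2$ in the penalty threshold at $\alpha=1$, and the factor $\omega\le1+\log n$ in the round complexity. Our divergence result concerns expectations, and the almost sure behavior below the threshold is open. Inexact local solves and delayed broadcasts are natural next settings for the participation envelope.

\end{document}
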